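# Graded Forecasting: Competing with Product Mixtures and Reusable Parts on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well an object class can be learned from positive examples when nothing is assumed about its distribution $P$ on $d$ tests with $a$ values each. For each grade $t\ge2$ we learn, in time $(ad)^{O(t)}$ and by estimating correlations only, a distribution whose log-loss is within $O(tM^{1/t})$ of that of the best mixture of $M$ product distributions. For polynomial $M$ and $a$, this gives an excess of $O(d^\varepsilon)$ for the entire image in polynomial time, for any fixed $\varepsilon>0$. Among statistical query algorithms the exponent is optimal up to a constant factor, provided $M\ge150^t$ and $tM^{1/t}\le d^{1/4}$.

The same learner yields detectors with explicit false alarm bounds on every background in which each binary test fires with conditional probability at most $q$. It also competes, in polynomial time and with vanishing loss per test, with exponentially many classes assembled from disjoint parts. The parts must have size at least $d^\varepsilon$ and come from a dictionary of polynomial size, which the learner is not given.

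## 1 Introduction

Given examples of an object class, we want a description of it that is nearly as good as the best collection of templates, and we want it in polynomial time. Real classes are not generated by templates, so the guarantee should hold for every object distribution. Performance is measured by likelihood, and by the false alarm rate at a small false negative rate.

The problem comes from Fleuret and Geman [9], [10]. They learn conjunctions of edge tests, called arrangements, by estimating correlations on positive examples. They prove that a "decomposable" arrangement of size $k$ has probability at least of order $k^{-\gamma}$ on objects. Three matters are left open. No likelihood ratio is bounded. Nothing ensures that training finds the useful arrangements. And it is unknown whether reusing parts can keep the cost small as classes are added.

We address all three with a different learner, which never looks for the templates or the parts. It forecasts each test from the earlier ones. It corrects the forecast whenever the errors are correlated with a small arrangement of earlier tests *and of the forecasts themselves*. The size of these arrangements is proportional to a grade $t$. Our main result is that the resulting distribution $Q$ satisfies

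$$P\left(\log\frac{R(X)}{Q(X)}>\Delta\right)\le\left(\frac{O(t)}{\Delta}\right)^t$$

for every product distribution $R$ and every $\Delta>0$, whatever $P$ may be. For $Q=P$, Markov's inequality would give $e^{-\Delta}$. Grade $t$ provides a polynomial version of that inequality at cost $(ad)^{O(t)}$.

There are three consequences.

- **Mixtures.** The excess log-loss over the best mixture of $M$ product distributions is $O(tM^{1/t})$, for all $M$ at once.
- **Detection.** Suppose each background test fires with probability at most $q$ given the earlier ones. One detector, learned in polynomial time, accepts all but an $O(1/k)$ fraction of the occurrences on objects of *every* size-$k$ arrangement of probability $\Omega(k^{-\gamma})$. Its false alarm rate is at most $q^ke^{O(k^\varepsilon)}$.
- **Reusable parts.** For classes built from large disjoint parts in a common dictionary, neither the cost nor the guarantee depends on the number of classes.

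Finally, a synthetic problem shows that, in the range given in the abstract, every learner based on estimating expectations must pay $d^{\Omega(t)}$ for this accuracy.

## 2 Learning Without an Object Model

Mixtures of product distributions have been studied mostly under the assumption that they generate the data. Feldman, O'Donnell and Servedio [8] learn them in time $d^{O(M^3)}$, and Chen and Moitra [5] lower the exponent to $O(M^2)$. These algorithms reach arbitrarily small error. Ours has a larger error, but it allows arbitrary data and remains polynomial when $M$ grows polynomially.

Tradeoffs between time $d^{O(t)}$ and error $M^{O(1/t)}$, with lower bounds, are known for estimating cluster means [6], [14], [16]. There the clusters must be Gaussian or have certifiably bounded moments. We obtain a tradeoff of the same shape for likelihood, with no condition on any portion of the data.

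The closest assumption-free result we know in the literature is that of Gao, Shan, Srinivas and Vijayaraghavan [11]. They compete with unions of a constant number of Euclidean balls, within a volume factor $\exp(d^{1/2+o(1)})$. For a different class, unions of polynomially many arrangements, our factor is $\exp(O(d^\varepsilon))$.

Reuse of parts has been examined experimentally in [17], [19], and the cost of inference in a given hierarchy is analyzed in [22]. Our compositions resemble the patchwork models of [2].

Several tools are borrowed. The correction procedure is that of multicalibration [13]. The idea that a calibrated forecast can compete with many models is from [7], [12], and sequential forecasts are improved against distinguishers in [1]. We also use calibration against a kernel [20], random Fourier features [18], truncated log-likelihood ratios [21], and moment estimates of Burkholder's type [4]. The new step is Lemma 2. It localizes a moment inequality around an *unknown* template, using only tests that can be searched efficiently. This removes the dimension from the bound.

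## 3 Statistical Framework

An image is summarized by $X=(X_1,\dots,X_d)\in\Sigma^d$, where $|\Sigma|=a$ and $a,d\ge2$. The sites $1,\dots,d$ are visited in a fixed order. The object distribution $P$ is arbitrary, and $E$ denotes expectation under $P$. Logarithms are natural.

We treat two settings together, indexed by a fixed rational $q\in[0,1)$.

- For density estimation, $q=0$ and every probability vector $r$ on $\Sigma$ is *admissible*.
- For detection, $q>0$, $\Sigma=\{0,1\}$, and $r$ is admissible if $r(1)\ge q$.

Put $\kappa=1/(1-q)$. Implied constants may depend on $q$.

Fix an integer $g\ge0$. A *part* is a set $A$ of sites, called its support, with a rule $r_i$ for each $i\in A$. The rule is an admissible probability vector, which may depend on the values at a fixed set of at most $g$ sites preceding $i$. The size of the part is $|A|$. A *template* is a part with full support and constant rules. It is thus a product distribution $R(x)=\prod_i r_i(x_i)$.

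Given a template, called the *ground*, and a dictionary of parts, we form a *composition* by choosing parts with disjoint supports. Their rules are used on their supports, and those of the ground elsewhere. This defines a distribution on $\Sigma^d$. Its *area* is the total size of the chosen parts.

For $q>0$, a background distribution $P_0$ is *$q$-limited* if

$$P_0(X_i=1\mid X_1,\dots,X_{i-1})\le q\quad\text{for all } i.$$

The tests may be dependent, and $P_0$ is never shown to the learner. Writing $X_A=\prod_{i\in A}X_i$, the condition implies $P_0(X_A=1)\le q^{|A|}$. It is a strong form of the exponential decay postulated in [9]. A classifier $f$ has false negative rate $\alpha(f)=P(f=0)$ and false alarm rate $\beta(f)=P_0(f=1)$.

A *statistical query* [15] of tolerance $\tau$ returns $E\varphi$ to within $\tau$, for a chosen function $\varphi:\Sigma^d\to[-1,1]$.

## 4 A Hierarchy of Forecasts

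A *forecast* assigns to each site $i$ a probability vector $F_i$ on $\Sigma$, depending on $x_1,\dots,x_{i-1}$.

### 4.1 Weights

Let $m$ be the least integer with $m\ge(ad)^2$ and $mq\in\mathbb Z$. Round the forecast down to $\tilde F_i(b)=\lfloor mF_i(b)\rfloor/m$. If $q=0$, put $W_i(b)=\tilde F_i(b)+1/m$. If $q>0$, put

$$W_i(1)=\max\{\tilde F_i(1)+1/m,\ q\},\qquad W_i(0)=\min\{\tilde F_i(0)+1/m,\ 1-q\}.$$

In both settings $W_i(b)$ is a function of $b$ and $\tilde F_i(b)$. The *weight* of an image is $W(x)=\prod_iW_i(x_i)$.

There are two cases. If $q>0$ and $F_i(1)<q$, then $W_i(1)=q$ and $W_i(0)=1-q$. Otherwise $F_i(b)\le W_i(b)\le F_i(b)+1/m$ for all $b$. In either case

$$W_i(b)\ge 1/m,\qquad F_i(b)\le\kappa W_i(b),\qquad \sum_bW_i(b)\le1+a/m. \tag{1}$$

Note also that $(1+a/m)^d\le2$.

Let $r$ be admissible, and put

$$u(b)=\sqrt{r(b)/W_i(b)},\qquad h^2=\sum_b\left(\sqrt{W_i(b)}-\sqrt{r(b)}\right)^2\le3 .$$

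Then $\sum_b F_i(b)u(b)\le\sum_bW_i(b)u(b)$. In the first case this holds because $u(1)\ge1\ge u(0)$, and in the second because $F_i\le W_i$. The right side equals $\frac12(\sum_bW_i(b)+1-h^2)$. Hence

$$\sum_bF_i(b)\,(u(b)-1)\le-\frac{h^2}{2}+\frac{a}{2m}. \tag{2}$$

### 4.2 Calibrated Forecasts

The binary tests *available at site $i$* are

$$1\{x_j=b\}\ \ (j<i)\qquad\text{and}\qquad 1\{\tilde F_j(b)=v\}\ \ (j\le i),$$

where $b\in\Sigma$ and $v\in\{0,1/m,\dots,1\}$. A *derived arrangement* is a product of such tests, the empty product being $1$.

Let $w_i\in\mathbb R^{ia}$ be the vector of the numbers $\sqrt{W_j(b)}$ for $j\le i$ and $b\in\Sigma$. A *window* at site $i$ is a function

$$G=\exp\left(-\|w_i-c\|^2/s\right),\qquad c\in\mathbb R^{ia},\quad s\in\{1,\dots,3d\}\cup\{\infty\}.$$

For $s=\infty$ we have $G=1$. Windows and available tests depend only on $x_1,\dots,x_{i-1}$.

**Definition:** *Let $t\ge1$ be an integer and $\eta=m^{-(g+5)t-1}$. A forecast is calibrated at grade $t$ if*

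$$\big|E\big[\,G\,Y\,(1\{X_i=b\}-F_i(b))\big]\big|\le\eta \tag{3}$$

*for every site $i$, symbol $b$, window $G$ at $i$, and derived arrangement $Y$ of at most $2t(g+2)$ tests available at $i$.*

### 4.3 A Likelihood Ratio Bound

Throughout, $C=2^{23}$. We make no attempt to optimize it.

**THEOREM 1:** *Let the forecast be calibrated at grade $t$.*

*(i) For every template $R$ and every $\Delta>0$,*

$$P\left(\log\frac{R(X)}{W(X)}>\Delta\right)\le\left(\frac{C\kappa t}{\Delta}\right)^t.$$

*(ii) Take any ground, any dictionary of $M\ge1$ parts of size at least $k\ge1$, and any $0<\theta\le1$. Outside an event of probability at most $M\big(C\kappa t/(\theta^2k)\big)^t$, all compositions $R'$ satisfy*

$$\log\frac{R'(X)}{W(X)}\le\theta\max\{\operatorname{area}(R'),\,k\}.$$

We first replace the log-likelihood ratio by a sum of nearly centered terms. Fix a part with support $A$. For $i\in A$, let $u_i$ and $h_i$ be as in Section 4.1, with $r=r_i$. Define

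$$\psi(u)=\begin{cases}u-1,&0\le u\le1,\\ \log u,&u\ge1,\end{cases}\qquad\qquad \Gamma(y)=e^{|y|}-1-|y| .$$

Then $\log u\le\psi(u)\le u-1$ and $\Gamma(\psi(u))\le(u-1)^2$. Put $\zeta_i(b)=\psi(u_i(b))$, so that $|\zeta_i(b)|\le\sqrt m$ by (1). Put

$$\bar\zeta_i=\sum_b\tilde F_i(b)\zeta_i(b),\qquad \xi_i=\tfrac12\big(\zeta_i(X_i)-\bar\zeta_i\big).$$

For $i\notin A$ put $\xi_i=h_i=0$. Finally, let

$$S=\sum_i\xi_i,\qquad H=\sum_ih_i^2,\qquad L=\sum_{i\in A}\log\frac{r_i(X_i)}{W_i(X_i)} .$$

Write $E_i$ for the average obtained by fixing $x_1,\dots,x_{i-1}$ and drawing $X_i$ from $F_i$. This need not be the conditional expectation under $P$. Rounding gives $|\bar\zeta_i-E_i\zeta_i(X_i)|\le a/\sqrt m\le1/d$. With (2), it follows that $\bar\zeta_i\le-h_i^2/2+2/d$. Since $L\le2\sum_{i\in A}\zeta_i(X_i)$, we obtain

$$L\le4S-H+4. \tag{4}$$

The function $\Gamma$ is even and convex and vanishes at $0$, and $\tilde F_i\le F_i$. Jensen's inequality therefore gives $\Gamma(\bar\zeta_i)\le E_i\Gamma(\zeta_i(X_i))$, and then $E_i\Gamma(\xi_i)\le E_i\Gamma(\zeta_i(X_i))$. By (1), the last quantity is at most $\kappa\sum_bW_i(b)(u_i(b)-1)^2=\kappa h_i^2$. Thus

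$$|E_i\xi_i|\le1/d,\qquad E_i\Gamma(\xi_i)\le\kappa h_i^2. \tag{5}$$

Calibration controls only polynomials of low degree, so the usual exponential martingale is not available. The next inequality takes its place.

**Lemma 1:** *Let $\xi$ be a random variable with $|\mathbb E\xi|\le\epsilon$ and $\mathbb E\Gamma(\xi)\le v$. For $y\in\mathbb R$ and $U\ge4t^2$,*

$$\mathbb E\big((y+\xi)^2+U\big)^t\le(1+\epsilon)\,e^{6t^2v/U}\,(y^2+U)^t .$$

**Proof:** Put $f=\sqrt{y^2+U}$ and $D=\sqrt{(y+\xi)^2+U}-f$. Then $|D|\le|\xi|$, and concavity of the square root gives $D\le(2y\xi+\xi^2)/(2f)$. Since $\mathbb E\xi^2\le2v$, we get $\mathbb ED\le\epsilon+v/f$. With $z=2t/f\le1$,

$$(1+D/f)^{2t}\le e^{zD}\le1+zD+z^2\Gamma(\xi).$$

The mean of the right side is at most $1+\epsilon+(2t+4t^2)v/f^2$, which is at most $(1+\epsilon)e^{6t^2v/U}$. Multiply by $f^{2t}$. ∎

**Lemma 2:** *Let the forecast be calibrated at grade $t$, and let $\sigma\ge t$. If the part is a template, or if $\sigma\ge3|A|$, then*

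$$E\big[S^{2t}\,1\{H\le\sigma\}\big]\le(132\,\kappa t\sigma)^t .$$

**Proof:** Put $s=\lceil\sigma/t\rceil$ and $U=6\kappa t^2s$, so that $4t^2\le U\le12\kappa t\sigma$. Let $G_i=\exp(-(e_1+\dots+e_i)/s)$, where the $e_j$ are chosen as follows.

- If $\sigma\ge3|A|$, take $e_j=3\cdot1\{j\in A\}$. Then $G_i$ is a constant in $(0,1]$.
- Otherwise the part is a template and $\sigma<3d$. Take $e_j=h_j^2$. Then $G_i$ is the window with scale $s$ and center $(\sqrt{r_j(b)})_{j\le i,\,b\in\Sigma}$.

In both cases $e_j\ge h_j^2$, and $G_d\ge e^{-t}$ on the event $\{H\le\sigma\}$. Define

$$\Phi_i=G_i\big((\xi_1+\dots+\xi_i)^2+U\big)^t,\qquad \Phi_0=U^t.$$

Since $G_i$ does not depend on $X_i$, Lemma 1 and (5) give

$$E_i\Phi_i\le(1+1/d)\,e^{(h_i^2-e_i)/s}\,\Phi_{i-1}\le(1+1/d)\,\Phi_{i-1}. \tag{6}$$

We now pass from $E_i$ to $E$. Let $\Phi_i^b$ be $\Phi_i$ with $X_i$ set to $b$. Then

$$E\Phi_i-E[E_i\Phi_i]=\sum_bE\big[\Phi_i^b\,(1\{X_i=b\}-F_i(b))\big]. \tag{7}$$

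For $j\in A$ we have $\xi_j=\frac12\sum_{b'}\zeta_j(b')(1\{X_j=b'\}-\tilde F_j(b'))$. Here $\zeta_j(b')$ is determined by $\tilde F_j(b')$ and the values at no more than $g$ earlier sites. So, once $X_i$ is set to $b$, the sum $\xi_1+\dots+\xi_i$ is a polynomial of degree at most $g+2$ in the tests available at $i$. The absolute values of its coefficients add up to at most

$$d\,a^{g+1}(m+1)\sqrt m\le2a^gm^2 .$$

Hence $\Phi_i^b$ is $G_i$ times a linear combination of derived arrangements of at most $2t(g+2)$ tests. The absolute values of these coefficients add up to at most

$$(4a^{2g}m^4+U)^t\le m^{(g+5)t}\,U^t .$$

By (3), the quantity (7) is at most $aU^t/m\le U^t/(4d)$. Combining this with (6) and iterating, we get $E\Phi_d\le e\,(1+\frac14)U^t\le4U^t$.

Finally, $S^{2t}1\{H\le\sigma\}\le e^t\Phi_d$, and $4(12e\kappa t\sigma)^t\le(132\kappa t\sigma)^t$. ∎

**Proof of Theorem 1:** We begin with two tail bounds. For a template, $0<\lambda\le1$ and $\Delta>0$,

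$$P(4S>\lambda H+\Delta/\lambda)\le(2^{15}\kappa t/\Delta)^t. \tag{8}$$

To prove this we may assume $\Delta\ge t$. Put $\sigma_j=2^j\Delta/\lambda^2$ for $j\ge0$. Suppose the event in (8) occurs, and let $j$ be least with $H\le\sigma_j$. If $j=0$ then $4S>\lambda\sigma_0$, and if $j\ge1$ then $4S>\lambda\sigma_j/2$. In either case $S>\lambda\sigma_j/8$. By Lemma 2 and Markov's inequality, the probability is at most

$$\sum_{j\ge0}\left(\frac{64\cdot132\,\kappa t}{2^j\Delta}\right)^t,$$

which proves (8).

For a part with $|A|\ge t$ we always have $H\le3|A|$. Lemma 2 with $\sigma=3|A|$ gives

$$P(4|S|>\lambda|A|)\le\big(2^{15}\kappa t/(\lambda^2|A|)\big)^t. \tag{9}$$

For (i), we may assume $\Delta\ge C\kappa t$. By (4), $L>\Delta$ implies $4S>H+\Delta/2$. Now apply (8) with $\lambda=1$.

For (ii), we may assume $\theta^2k\ge C\kappa t$. Put $\lambda=\theta/7$, so that $k\ge t$ and $\lambda k\ge4$. Let $S^0,H^0$ belong to the ground. Let $S_j$ belong to the $j$th part of the dictionary, with support $A_j$, and let $S_j^0$ belong to the ground restricted to $A_j$. Apply (8) with $\Delta=\lambda^2k$, and apply (9) to these $2M$ parts. Outside an event of probability at most

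$$(2M+1)\left(\frac{49\cdot2^{15}\kappa t}{\theta^2k}\right)^t\le M\left(\frac{C\kappa t}{\theta^2k}\right)^t,$$

we have

$$4S^0\le\lambda H^0+\lambda k,\qquad 4|S_j|\le\lambda|A_j|,\qquad 4|S^0_j|\le\lambda|A_j|\quad\text{for all } j.$$

A composition of area $n$ is itself a part with full support. Its sums satisfy $S=S^0+\sum_j(S_j-S_j^0)$, where $j$ runs over the chosen parts, and $H\ge H^0-3n$. Using $H\ge\lambda H$ in (4),

$$L\le(\lambda H^0+\lambda k)+2\lambda n-\lambda(H^0-3n)+4\le7\lambda\max\{n,k\}.\qquad∎$$

## 5 The Classifier

Let $q>0$, and let $\pi$ be the distribution of $d$ independent tests, each firing with probability $q$. Our classifiers threshold the score

$$\Lambda(x)=W(x)/\pi(x).$$

Suppose test $i$ fires with conditional probability $y\le q$. The $i$th factor of $\Lambda$ then has conditional mean

$$y\,\frac{W_i(1)}{q}+(1-y)\,\frac{W_i(0)}{1-q}.$$

This is nondecreasing in $y$, because $W_i(1)\ge q$ and $W_i(0)\le1-q$. It is therefore at most $W_i(1)+W_i(0)\le1+2/m$. So $\Lambda$ has mean at most $2$ under every $q$-limited background, and

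$$P_0(\Lambda\ge\tau)\le2/\tau\qquad(\tau>0). \tag{10}$$

**Corollary 1:** *Let the forecast be calibrated at grade $t$, let $\Delta>0$, and put $f=1\{\Lambda\ge q^{-k}e^{-\Delta}\}$. Then $\beta(f)\le2e^\Delta q^k$ for every $q$-limited background. Moreover, for every arrangement $A$ with $|A|\ge k$,*

$$P(X_A=1,\ f=0)\le(C\kappa t/\Delta)^t .$$

**Proof:** The first claim is (10). For the second, let $R$ be the template with $r_i(1)=1$ on $A$ and $r_i(1)=q$ elsewhere. When $X_A=1$ we have $R/\pi\ge q^{-k}$, so $f=0$ implies $\log(R/W)>\Delta$. Apply Theorem 1(i). ∎

For comparison, a classifier accepting every image that shows a given arrangement of size $k$ has $\beta\ge q^k$ under $\pi$.

Suppose some disjunction of $M$ arrangements of size at least $k$ has false negative rate $\alpha^*$. Then

$$\alpha(f)\le\alpha^*+M(C\kappa t/\Delta)^t.$$

If $M\le d^c$, the constant grade $t=\lceil(c+1)/\varepsilon\rceil$ and $\Delta=d^\varepsilon$ give $\alpha(f)\le\alpha^*+O(1/d)$.

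Now let $A$ be $\rho$-decomposable of size $k$. The theorem of [9] states that $P(X_A=1)\ge p_0k^{-\gamma}$, where $p_0=\min_iP(X_i=1)$ and $\gamma=\log_2(1/\rho)$. Take $t=\lceil(\gamma+1)/\varepsilon\rceil$ and $\Delta=C\kappa tk^\varepsilon$. Then

$$P(f=0\mid X_A=1)\le\frac1{p_0k},\qquad\beta(f)\le q^ke^{O(k^\varepsilon)} .$$

One classifier serves all such $A$, and one score serves all $k$.

## 6 Learning

It remains to construct a calibrated forecast. There is a continuum of windows, but a few random frequencies test all of them together.

**THEOREM 2:** *For every $P$, every $t\ge1$ and every $0<\delta<1/2$, a forecast calibrated at grade $t$ can be learned with probability at least $1-\delta$, using statistical queries of tolerance $\eta/16$. The number of queries, the training time and the time to evaluate the forecast are at most*

$$(ad)^{O((g+1)t)}\operatorname{polylog}(1/\delta).$$

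*The queries can be answered from a number of independent examples obeying the same bound.*

**Proof:** We treat the sites in order. Condition (3) at site $i$ involves only $F_1,\dots,F_i$, so later work does not disturb it.

At site $i$, start with $F_i$ uniform and proceed in rounds. In each round, draw $J$ independent standard Gaussian vectors $\omega\in\mathbb R^{ia}$. For each $\omega$, each scale $s$ and each derived arrangement $Y$ allowed in (3), form the four functions

$$\varphi=\pm Y\cos\big(\sqrt{2/s}\,\langle\omega,w_i\rangle\big),\qquad\varphi=\pm Y\sin\big(\sqrt{2/s}\,\langle\omega,w_i\rangle\big).$$

They use the current forecast, and are computed as dyadic numbers in $[-1,1]$ with error at most $\eta/12$. For each $\varphi$ and each $b$, query $E[\varphi\,(1\{X_i=b\}-F_i(b))]$.

If no answer reaches $3\eta/16$, move to the next site. Otherwise take a pair $(\varphi,b)$ whose answer does, and update

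$$F_i\leftarrow\Pi\big(F_i+\tfrac{\eta}{8}\,\varphi\,\mathbf e_b\big).$$

Here $\mathbf e_b$ is the $b$th unit vector and $\Pi$ is Euclidean projection onto the probability simplex.

*Termination.* The chosen pair has true correlation at least $\eta/8$. Projection does not increase the distance to any point of the simplex. Hence $E\|\mathbf e_{X_i}-F_i\|^2$ drops by at least $2(\eta/8)^2-(\eta/8)^2=\eta^2/64$. It starts below $1$, so there are at most $64/\eta^2$ updates per site.

*Correctness.* Suppose that, at the start of a round, (3) fails for some $Y$, some $b$, and a window with center $c$ and scale $s$. With $\mathrm i=\sqrt{-1}$, put

$$z(\omega)=E\Big[Y\,(1\{X_i=b\}-F_i(b))\,e^{\mathrm i\sqrt{2/s}\,\langle\omega,w_i\rangle}\Big].$$

The window is the mean over $\omega$ of $e^{\mathrm i\sqrt{2/s}\,\langle\omega,w_i-c\rangle}$. Therefore the mean of $|z(\omega)|$ exceeds $\eta$. Since $|z|\le1$, we have $|z(\omega)|\ge\eta/2$ with probability at least $\eta/2$.

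For such an $\omega$, one of the four functions has correlation at least $\eta/3$ before rounding, and at least $\eta/4$ after. Its answer is then at least $3\eta/16$. So the round wrongly ends the site with probability at most $(1-\eta/2)^J$. Taking $J=O(\eta^{-1}\log(d/(\eta\delta)))$ makes the total probability of this at most $\delta/2$.

*Cost.* At most $da(m+2)$ tests are available at any site. Thus the number of derived arrangements, like $1/\eta$, is $(ad)^{O((g+1)t)}$. The forecast is evaluated on a new image by replaying the stored updates. Each projection multiplies the common denominator by at most $a$, so bit lengths obey the same bound. Finally, answer each query from fresh examples. By Hoeffding's inequality, the stated number suffices for all answers to be accurate with probability at least $1-\delta/2$. ∎

Templates need only $g=0$. The classifier for decomposable arrangements in Section 5 is therefore learned in time $d^{O((\gamma+1)/\varepsilon)}$.

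## 7 Mixtures and Reusable Parts

For $q=0$, normalize each $W_i$ to a probability vector and let $Q(x)$ be the product of the normalized weights. This distribution can be evaluated and sampled site by site, and $Q\ge W/2$ by (1).

### 7.1 Mixtures

**Corollary 2:** *Let $q=0$ and let the forecast be calibrated at grade $t\ge2$. For every $M$ and every mixture $R$ of $M$ product distributions,*

$$\mathrm{KL}(P\|Q)\le\mathrm{KL}(P\|R)+2C\,tM^{1/t}+1 .$$

**Proof:** Put $\Delta_0=CtM^{1/t}$. At each point a mixture is at most its largest component. Theorem 1(i) and a union bound give $P(\log(R/W)>\Delta)\le(\Delta_0/\Delta)^t$. Integrating,

$$E\log(R/W)\le\Delta_0\,t/(t-1)\le2\Delta_0 .$$

Replacing $W$ by $Q$ costs at most $\log2$. ∎

If $a,M\le d^c$, a constant grade gives excess $O(d^\varepsilon)$ in polynomial time. Grade $t=\lceil\log M\rceil+2$ gives excess $O(1+\log M)$.

### 7.2 Many Classes

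Let $P$ be the pooled distribution of any number of classes. The ground and the dictionary below appear only in the analysis.

**Corollary 3:** *Let the forecast be calibrated at grade $t$. Consider a dictionary of $M$ parts of size at least $k$. Let $0<\theta\le1$ and $p=M(C\kappa t/(\theta^2k))^t$.*

*(a) Let $q=0$. If $R$ is a mixture of any number of compositions from this dictionary over a common ground, then*

$$\mathrm{KL}(P\|Q)\le\mathrm{KL}(P\|R)+d\,(\theta+p\log m)+1 .$$

*(b) Let $q>0$ and $\theta\le\log(1/q)$, and let the dictionary consist of arrangements. Suppose that with probability at least $1-\alpha^*$ an object shows disjoint arrangements from the dictionary of total size at least $n\ge1$. Then $f=1\{\Lambda\ge(qe^\theta)^{-n}\}$ satisfies $\alpha(f)\le\alpha^*+p$, and $\beta(f)\le2(qe^\theta)^n$ for every $q$-limited background.*

**Proof:** For (a), Theorem 1(ii) gives $\log(R/W)\le\theta d$ outside an event of probability at most $p$. On that event, $\log(R/W)\le d\log m$ by (1).

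For (b), take the ground $\pi$ and give each arrangement the rules $r_i(1)=1$. Suppose an image shows disjoint arrangements of total size $n'\ge n$. Then $n'\ge k$, and the corresponding composition has $R'/\pi=q^{-n'}$. Outside the exceptional event,

$$\log\Lambda\ge n'(\log(1/q)-\theta)\ge n(\log(1/q)-\theta).$$

The false alarm bound is (10). ∎

Suppose $g$ is fixed, $a,M\le d^c$ and $k\ge d^\varepsilon$. Take $\theta=k^{-1/4}$ and $t=\lceil2(c+1)/\varepsilon\rceil$. Then $p=O(1/d)$ and training takes polynomial time. The excess loss per test tends to zero, and the false alarm rate is at most $q^{(1-o(1))n}$ for $n\ge k$.

For example, cut the sites into $\sqrt d$ equal blocks, with two alternative parts in each. This gives $2^{\sqrt d}$ classes, while the forecast uses $d^{O(1)}$ derived arrangements. Here the combined feature set is polylogarithmic in the number of classes, close to the scaling sought in [9]. The guarantee is an average over the pooled distribution, and the detector does not name the class.

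At the other extreme, take $k=d$ and $\theta=d^{\varepsilon-1/2}$, with $\varepsilon\le1/2$. Each part is then a Bayesian network of in-degree at most $g$ that respects the order of the sites. Mixtures of polynomially many such networks, with unknown and possibly different graphs, are matched within $O(d^{1/2+\varepsilon})$ in polynomial time.

## 8 A World of Hidden Codes

Our learner uses only statistical queries. We now show that no such learner has an essentially better tradeoff, even when the data really come from a mixture. Like the wings of [9], the objects below agree with the background in their low-order statistics. The argument follows the Fourier method of [3]. The background is the uniform distribution $\mu$ on $\{0,1\}^d$.

**THEOREM 3:** *Let $t\ge2$, $M\ge150^t$ and $tM^{1/t}\le d^{1/4}$, and put $k=\lfloor tM^{1/t}/e\rfloor$. There is a family of object distributions with the following properties.*

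*(i) Each is a mixture of at most $M$ product distributions. Each admits a disjunction of at most $M$ arrangements, of size at least $k/4$, with $\alpha\le4/k$ and $\beta\le2^{-k/10}$.*

*(ii) Take any randomized algorithm that makes at most $d^{t/8}/10$ queries of tolerance $d^{-t/8}$. For some member $P$ and some valid way of answering, with probability at least $4/5$,*

- *if the algorithm outputs a distribution $Q$, then $\mathrm{KL}(P\|Q)\ge tM^{1/t}/6$;*
- *if it outputs a classifier $f$, then $\alpha(f)+\beta(f)\ge9/10$.*

**Proof:** The hypotheses give $k\ge50t$, $k\ge tM^{1/t}/3$ and $2k\le d^{1/4}$.

*The objects.* Let $V=\sum_{j<t}\binom{k-1}{j}$, and let $2^\ell$ be the least power of two exceeding $V$. Choose $k$ columns in $\mathbb F_2^\ell$ one at a time, each avoiding all sums of fewer than $t$ earlier columns. Any $t$ of these columns are linearly independent. Their row space $\mathcal C\subset\mathbb F_2^k$ has size

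$$|\mathcal C|\le2V\le\sum_{j\le t}\binom kj\le(ek/t)^t\le\min\{M,\ e^{k/10}\}.$$

Every nonzero word of $\mathcal C^\perp$ has weight greater than $t$.

For an injection $\iota:\{1,\dots,k\}\to\{1,\dots,d\}$, let $P_\iota$ place a uniform word of $\mathcal C$ on the sites $\iota(1),\dots,\iota(k)$, with independent fair bits elsewhere. This is a mixture of $|\mathcal C|$ product distributions.

The bits of a uniform codeword are fair and pairwise independent. By Chebyshev's inequality, its weight is below $k/4$ with probability at most $4/k$. The supports of the other codewords, placed by $\iota$, give the required disjunction. Its false alarm rate is at most $e^{k/10}2^{-k/4}\le2^{-k/10}$. This proves (i).

*One query.* Let $\varphi$ be any real function, with Fourier coefficients $\hat\varphi$ and norm $\|\varphi\|_2$ taken under $\mu$. Identifying words with their supports,

$$E_{P_\iota}\varphi-E_\mu\varphi=\sum_{0\ne w\in\mathcal C^\perp}\hat\varphi(\iota(w)).$$

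Choose $\iota$ uniformly. If $w$ has weight $j$, then $\iota(w)$ is a uniform set of $j$ sites. Parseval's identity and the Cauchy–Schwarz inequality give

$$\mathbb E_\iota\big|E_{P_\iota}\varphi-E_\mu\varphi\big|\le\|\varphi\|_2\sum_{j=t+1}^k\binom kj\binom dj^{-1/2}\le\|\varphi\|_2\sum_{j>t}\big(k\sqrt{2/d}\big)^j\le\|\varphi\|_2\,d^{-t/4}. \tag{11}$$

*The algorithm.* Answer each query with $E_\mu\varphi$ whenever this is valid. Fix the algorithm's random choices, and consider the run in which every answer is $E_\mu\varphi$. Its queries and its output do not depend on $\iota$. By (11) and Markov's inequality, this is the actual run for at least $9/10$ of the injections.

Suppose its output is a classifier $f$. By (11), $E_{P_\iota}f-E_\mu f\le1/10$ for at least $9/10$ of the injections. For these, $\alpha(f)+\beta(f)\ge9/10$.

Suppose its output is a distribution $Q$, and put $\varphi=\max\{0,\log(Q/\mu)\}$. Since $\mu(\varphi>y)\le e^{-y}$, we have $E_\mu\varphi\le1$ and $\|\varphi\|_2^2\le2$. By (11), $E_{P_\iota}\varphi\le2$ for at least $9/10$ of the injections. For these,

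$$\mathrm{KL}(P_\iota\|Q)\ge\mathrm{KL}(P_\iota\|\mu)-2\ge k\log2-k/10-2\ge k/2 .$$

In both cases the conclusion holds for at least $4/5$ of the injections. Averaging over the algorithm's random choices yields a single injection with the stated property. ∎

Thus, in this range, an excess of order $tM^{1/t}$ is attainable at cost $d^{O(t)}$, and requires $d^{\Omega(t)}$ queries or tolerance $d^{-\Omega(t)}$. With $M=d$, for instance, statistical query algorithms of polynomial cost reach excess $d^\varepsilon$ for each fixed $\varepsilon>0$, and none reaches $d^{o(1)}$.

## 9 Conclusion

We have shown that estimating correlations on positive examples is enough to compete with every mixture of templates, with no model for the object distribution. The polynomial decay found by Fleuret and Geman has a computational meaning. An arrangement of size $k$ and probability $k^{-\gamma}$ can be exploited at a grade proportional to $\gamma+1$. Hidden codes show that, among arrangements this likely, statistical queries cannot in general do better.

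The results have limits. The constants are far from practical, and the score is not evaluated coarse-to-fine. False negative rates are small rather than zero. The parts must be large and disjoint, and they are used without being identified. The lower bound applies only to statistical query algorithms.

One gap seems to us the most interesting. For a template, the window removes all dependence on the dimension. For a part of size $k$ with unknown support we have no such window, and we lose about $\sqrt k$. If this loss could be reduced to $d^\varepsilon$ per part, the total excess would be proportional to the number of parts in an object. Up to a factor $d^\varepsilon$, this is the logarithm of the number of classes.

## References

[1] D. Alvarez-Melis, V. Garg, and A. T. Kalai. Are GANs overkill for NLP? In *Proc. NeurIPS*, 2022.

[2] Y. Amit and A. Trouvé. POP: Patchwork of parts models for object recognition. *Inter. J. Comp. Vision*, 75, 2007.

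[3] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proc. STOC*, 1994.

[4] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1, 1973.

[5] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In *Proc. STOC*, 2019.

[6] I. Diakonikolas, D. M. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. In *Proc. STOC*, 2018.

[7] C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, and G. Yona. Outcome indistinguishability. In *Proc. STOC*, 2021.

[8] J. Feldman, R. O'Donnell, and R. A. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.*, 37, 2008.

[9] F. Fleuret and D. Geman. Graded learning for object detection. In *Proc. IEEE Workshop on Statistical and Computational Theories of Vision*, 1999.

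[10] F. Fleuret and D. Geman. Coarse-to-fine face detection. *Inter. J. Comp. Vision*, 41:85–107, 2001.

[11] C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723, 2025.

[12] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. In *Proc. ITCS*, 2022.

[13] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. In *Proc. ICML*, 2018.

[14] S. B. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. In *Proc. STOC*, 2018.

[15] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45, 1998.

[16] P. K. Kothari, J. Steinhardt, and D. Steurer. Robust moment estimation and improved clustering via sum of squares. In *Proc. STOC*, 2018.

[17] S. Krempp, D. Geman, and Y. Amit. Sequential learning of reusable parts for object detection. Technical report, Johns Hopkins University, 2002.

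[18] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *Proc. NIPS*, 2007.

[19] A. Torralba, K. P. Murphy, and W. T. Freeman. Sharing visual features for multiclass and multiview object detection. *IEEE Trans. PAMI*, 29, 2007.

[20] V. Vovk. Non-asymptotic calibration and resolution. *Theoret. Comput. Sci.*, 387, 2007.

[21] W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 23, 1995.

[22] A. Yuille and R. Mottaghi. Complexity of representation and inference in compositional models with part sharing. CBMM Memo 031, 2015.
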